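# Exact error bounds for weighted means and quantiles under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted means and weighted medians are standard tools for aggregating traded prices. Under a moment of order $\kappa>2$, Allouche, Echenim, Gobet and Maurice bounded their deviation probabilities by the sum of a polynomial term and a Gaussian term, and left optimality open. We prove that a deviation of $z\ge z_0$ standard errors has probability at most the *maximum* of an explicit one-jump term $J=1-(1-p)^n$ and of

$$(1+\varepsilon)\,\frac{e^{-z^2/2}}{2\kappa\sqrt{\pi\log z}}.$$

The threshold $z_0$, which we do not compute, depends neither on the sample size nor on the distribution. Both terms are sharp. When $J$ is the larger, it is the exact finite-sample worst case, and the inequality fails if $1+\varepsilon$ is replaced by $1-\varepsilon$. The result also sharpens the Fuk–Nagaev inequality for ordinary i.i.d. sums. A companion bound, with an explicit range of validity, covers weights of infinite variance.

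KEYWORDS: weighted quantiles; weighted means; heavy tails; Fuk–Nagaev inequality; extremal distributions

MSC2020: 60E15; 60F10; 62G15

## 1 Introduction

**Context.** A reference price for a digital asset is computed from a small number of trades, each weighted by a function of its volume. Volumes are heavy-tailed, so one trade can move the result. We ask how large the probability of a given error can be when only moments of the data are known.

**State of the art for the methodologies.** The usual aggregators are the volume-weighted average and the volume-weighted median. [Allouche et al., 2024] propose a median with logarithmic weights, and analyse all three by deviation bounds for general random weights. The most general of these bounds, their Theorem 2.3, assumes one moment of order $\kappa>2$. This is the theorem we improve. Weighted estimators also arise in self-normalized importance sampling. See [Kuzborskij and Szepesvári, 2019] for concentration, [Deligiannidis et al., 2024] for moments, and [Pournaderi and Xiang, 2024] for distribution functions.

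**State of the art for statistical analysis.** The heavy-tail bound of Allouche et al. is derived from the inequality of [Fuk and Nagaev, 1971]. The closest refinement of that inequality is due to [Rio, 2017], and was extended to Banach spaces by [Mollenhauer and Fiedler, 2025]. With probability at least $1-\delta$, the average of $n$ independent copies of a centered variable $X$ is at most

$$\|X\|_2\sqrt{\frac{2\log(1/\delta)}{n}}+c_\kappa\frac{\|X\|_\kappa}{n^{1-1/\kappa}\delta^{1/\kappa}},\qquad c_\kappa>1. \tag{1.1}$$

The two terms reflect the classical asymptotics for a fixed regularly varying law, where the tail of the sum is a Gaussian tail plus the probability of one large jump [Nagaev, 1979]. Laws with rare jumps also give the lower bounds of [Catoni, 2012].

Exact worst cases are known for *nonnegative variables with a given mean*. The value $1-(1-p)^n$ was obtained for i.i.d. variables by [Łuczak et al., 2017], and for independent variables by [Fu et al., 2026] and [Strack and Westermann, 2026]. The general conjecture of [Samuels, 1966] was proved by [Ling, 2026]. Our summands are signed and satisfy two moment constraints, so that Gaussian fluctuations compete with the jump. We know of no earlier exact solution in this setting.

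**Contributions.** The paper contains three results.

First, for $\kappa>2$, Theorem 2.1 replaces the polynomial term by an exact one and restores the true Gaussian tail. It also shows that the Gaussian contribution disappears entirely beyond a transition point. In (1.1), for small $\delta$, the sum becomes a maximum and $c_\kappa$ becomes $1$.

Second, Theorem 2.2 covers $\kappa<2$. Allouche et al. leave this case aside, although their estimated volume tail index, about $0.6$, falls within it.

Third, Theorem 2.3 gives matching lower bounds, including the constant at the transition.

**Organization of the paper.** Section 2.1 fixes notation, Section 2.2 states the bounds, and Section 2.3 converts them into confidence bounds. Section 3 concludes. All proofs are in the Appendix.

## 2 Main theoretical results

### 2.1 Probabilistic setting

**Model-based definitions.** The price $P$ and the weight $W$ are positive random variables with $\mathbb E[W]<\infty$. For the mean we also require $\mathbb E[WP]<\infty$. For $\alpha\in(0,1)$, set

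$$F_{\mathtt W}(y)=\frac{\mathbb E[W\mathbb 1_{\{P\le y\}}]}{\mathbb E[W]},\qquad q_{\mathtt W}(\alpha)=\inf\{y:F_{\mathtt W}(y)\ge\alpha\},\qquad \mathtt{WAP}=\frac{\mathbb E[WP]}{\mathbb E[W]}.$$

**Data-based definitions.** Let $(P_i,W_i)_{i=1}^n$ be i.i.d. copies of $(P,W)$, with $n\ge2$. Replacing expectations by sample averages gives $\widehat q_{\mathtt W,n}(\alpha)$ and $\widehat{\mathtt{WAP}}_n$.

For $x\ge0$, let $\mathscr P_n$ be the probability of any one of the four events in Table 1. Each event has a *score* $Z$ and a parameter $\beta$. We write

$$\langle u\rangle=\frac{u_+}{\beta}+\frac{u_-}{1-\beta},\qquad \Delta=-\mathbb E[Z].$$

| Event | $y$ | $Z$ | $\beta$ | $\langle Z\rangle$ |
|---|---|---|---|---|
| $\widehat q_{\mathtt W,n}(\alpha)>y$ | $q_{\mathtt W}(\alpha)+x/\sqrt n$ | $W(\alpha-\mathbb 1_{\{P\le y\}})$ | $\alpha$ | $W$ |
| $\widehat q_{\mathtt W,n}(\alpha)\le y$ | $q_{\mathtt W}(\alpha)-x/\sqrt n$ | $W(\mathbb 1_{\{P\le y\}}-\alpha)$ | $1-\alpha$ | $W$ |
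| $\widehat{\mathtt{WAP}}_n\ge y$ | $\mathtt{WAP}+x/\sqrt n$ | $W(P-y)/2$ | $1/2$ | $W\lvert P-y\rvert$ |
| $\widehat{\mathtt{WAP}}_n\le y$ | $\mathtt{WAP}-x/\sqrt n$ | $W(y-P)/2$ | $1/2$ | $W\lvert P-y\rvert$ |

Table 1: The four deviations and their scores.

Thus $\Delta=\mathbb E[W]\,|F_{\mathtt W}(y)-\alpha|$ for quantiles, and $\Delta=\mathbb E[W]\,x/(2\sqrt n)$ for means.

### 2.2 Statistical fluctuations, error bounds

We use two assumptions. No density is needed.

**($\mathbf H^\kappa$):** $\Delta>0$ and $\mathbb E[\langle Z\rangle^\kappa]\le m<\infty$.

**($\mathbf H^{\rm var}$):** $\operatorname{Var}[Z]\le v$, with $0<v<\infty$. We then set $z=\Delta\sqrt{n/v}$.

In this notation, with $\bar\beta=\beta\vee(1-\beta)$, [Allouche et al., 2024, Theorem 2.3] reads

$$\mathscr P_n\le\Big(2+\frac4\kappa\Big)^\kappa\frac{\bar\beta^\kappa m}{n^{\kappa-1}\Delta^\kappa}+\exp\Big(-\frac{2n\Delta^2}{(\kappa+2)^2e^\kappa\,\bar\beta^2\,\mathbb E[\langle Z\rangle^2]}\Big). \tag{2.1}$$

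Our benchmark is a two-point score. For $0\le p<1/n$ and $B_p$ a Bernoulli variable of mean $p$, let

$$Z_p=\Delta\,\frac{nB_p-1}{1-np}.$$

It has mean $-\Delta$. A sum of $n$ copies is nonnegative exactly when at least one Bernoulli variable equals $1$. Moreover $\mathbb E[\langle Z_p\rangle^\kappa]=\Delta^\kappa M_n(p)$ and $\operatorname{Var}[Z_p]=n\Delta^2V_n(p)$, where

$$M_n(p)=\frac{p\,(n-1)^\kappa\beta^{-\kappa}+(1-p)(1-\beta)^{-\kappa}}{(1-np)^\kappa},\qquad V_n(p)=\frac{np(1-p)}{(1-np)^2}.$$

Both functions increase strictly to infinity on $[0,1/n)$. For $M_n$, the logarithmic derivative is at least $\kappa n/(1-np)-1/(1-p)>0$. Jensen's inequality gives $m\ge\Delta^\kappa M_n(0)$. We can therefore define

$$p_\kappa=M_n^{-1}(m/\Delta^\kappa),\qquad p_{\rm var}=V_n^{-1}(z^{-2}),\qquad p^\star=p_\kappa\wedge p_{\rm var},\qquad J=1-(1-p^\star)^n .$$

Finally, let $\bar\Phi=1-\Phi$ be the standard Gaussian tail, and for $z>1$ put

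$$\omega(z)=\frac{\kappa\sqrt{2\log z}}{z},\qquad g(z)=\frac{e^{-z^2/2}}{2\kappa\sqrt{\pi\log z}}.$$

By Mills' ratio, $\bar\Phi\le\omega g$, and $\bar\Phi(z)\sim\omega(z)g(z)$ as $z\to\infty$.

**Theorem 2.1** (Deviation bounds under heavy tails). *Let $\kappa>2$ and $\varepsilon>0$. There is $z_0=z_0(\kappa,\beta,\varepsilon)$ such that, under $(\mathbf H^\kappa)$ and $(\mathbf H^{\rm var})$, for every $n\ge2$ and $z\ge z_0$,*

$$\mathscr P_n\le\max\Big\{J,\ \big(1-\omega(z)\big)J+(1+\varepsilon)\bar\Phi(z)\Big\}. \tag{2.2}$$

*In particular,*

$$\mathscr P_n\le\max\big\{J,\ (1+\varepsilon)\,g(z)\big\}. \tag{2.3}$$

For lower moments no variance is needed, and the range of validity is explicit.

**Theorem 2.2** (Deviation bounds under very heavy tails). *Assume $(\mathbf H^\kappa)$ with $1<\kappa\le2$, and set*

$$J_\kappa=1-(1-p_\kappa)^n,\qquad A=\frac{2\cdot3^{2-\kappa}}{\kappa(\kappa-1)}\Big(\frac{\bar\beta}{1-\bar\beta}\Big)^\kappa.$$

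*If $J_\kappa\le1/(20A^2)$, then $\mathscr P_n\le J_\kappa$.*

**Theorem 2.3** (Optimality). *Fix a row of Table 1 and $x>0$.*

*(i) Let $\kappa>1$, and fix $n\ge2$, $\Delta>0$, $v>0$ and $m\ge\Delta^\kappa M_n(0)$. The supremum of $\mathscr P_n$ over the laws of $(P,W)$ with these parameters is at least $J$. Without $(\mathbf H^{\rm var})$, it is at least $1-(1-p_\kappa)^n$.*

*(ii) Let $\kappa>2$ and $\varepsilon>0$. For every sufficiently large $z$ and every $j\in(0,2g(z)]$, there are laws and parameters, indexed by $n$ and all with this value of $z$, such that $J\to j$ and*

$$\liminf_{n\to\infty}\mathscr P_n\ge\big(1-\omega(z)\big)j+(1-\varepsilon)\bar\Phi(z).$$

Theorems 2.1 and 2.3(i) together give a finite-sample identity:

$$\sup\mathscr P_n=1-(1-p^\star)^n\qquad\text{whenever } z\ge z_0\text{ and }J\ge(1+\varepsilon)g(z). \tag{2.4}$$

Taking $j=(1-2\varepsilon)g(z)$ in Theorem 2.3(ii) shows that the constant in $g$ cannot be lowered, in either (2.3) or (2.4).

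To see the extent of (2.4), fix $m$ and $v$, and let $\Delta\to0$ and $z\to\infty$. Then $J\sim\beta^\kappa mv^{-\kappa/2}n^{1-\kappa/2}z^{-\kappa}$. The identity therefore eventually applies once $z^2\ge(\kappa-2+\eta)\log n$, for any fixed $\eta>0$.

The formula for $M_n$ also gives

$$J\le np_\kappa\le\Big(\frac n{n-1}\Big)^\kappa\frac{\beta^\kappa m}{n^{\kappa-1}\Delta^\kappa}.$$

We may always take $v\le\bar\beta^2\mathbb E[\langle Z\rangle^2]$. For large $z$, each term of (2.3) is then smaller than the corresponding term of (2.1), as Table 2 shows.

| | Bound (2.1) | Bound (2.3) |
|---|---|---|
| Combination of the terms | sum | maximum |
| Polynomial constant | $(2+4/\kappa)^\kappa>16$ | at most $(n/(n-1))^\kappa$ |
| Gaussian rate | $2e^{-\kappa}/(\kappa+2)^2<1/59$ | $1/2$ |
| Matching lower bound | none | for both terms |
| Range | all $z$ | $z\ge z_0$ |

Table 2: Comparison for $\kappa>2$.

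The bound (2.1) is itself useful only for large $z$. With $v=\operatorname{Var}[Z]$, it is weaker than Cantelli's bound $1/(1+z^2)$ whenever $z\le18$.

**Remark 2.4** (Ordinary sums). Let $X_i$ be i.i.d. and centered, let $t>0$, and put $z=t/\sqrt{n\operatorname{Var}[X]}$. Define $p_\kappa$ instead by

$$\mathbb E\Big|\frac{t(B_{p_\kappa}-p_\kappa)}{1-np_\kappa}\Big|^\kappa=\mathbb E|X|^\kappa .$$

The Appendix also proves (2.2) and (2.3) for $\mathbb P(\sum_{i\le n}X_i\ge t)$. Here $J\le n\mathbb E|X|^\kappa/t^\kappa$, which gives the improvement of (1.1) announced in the introduction.

### 2.3 Final confidence bounds

The one-jump term can be inverted in closed form. We give the statement for the upper deviation of a quantile, where $\beta=\alpha$.

**Corollary 2.5.** *Let $\kappa>2$. There is $\delta_0=\delta_0(\kappa,\alpha)>0$ with the following property. Assume $\mathbb E[W^\kappa]<\infty$, let $0<\delta\le\delta_0$, and set*

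$$r=\frac1{\mathbb E[W]}\max\left\{\frac{\|W\|_\kappa}{M_n\big(1-(1-\delta)^{1/n}\big)^{1/\kappa}},\ \ \bar\beta\,\|W\|_2\sqrt{\frac{2\log(1/\delta)}n}\right\}.$$

*If $\alpha+r<1$, then $\widehat q_{\mathtt W,n}(\alpha)\le q_{\mathtt W}(\alpha+r)$ with probability at least $1-\delta$.*

## 3 Conclusion

Beyond the Gaussian zone, the worst case for weighted means and quantiles is a two-point score, at every sample size. The transition to this regime is located with its sharp constant.

The results have three limitations. The threshold $z_0$ is not numerical. Optimality is relative to the drift and moments of the score, and we do not claim it for quantiles when $\mathbb E[W]$ is prescribed separately from $\Delta$. Finally, when exponential moments are available, the sub-gamma and sub-Gaussian bounds of Allouche et al. can still be better far in the tail.

## References

[Allouche et al., 2024] Allouche, M., Echenim, M., Gobet, E., and Maurice, A.-C. (2024). Statistical error bounds for weighted mean and median, with application to robust aggregation of cryptocurrency data. Version of December 17, 2024.

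[Bennett, 1962] Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45.

[Bentkus, 2004] Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability*, 32:1650–1673.

[Catoni, 2012] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48:1148–1185.

[Chen and Shao, 2001] Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry–Esseen bound via Stein's method. *Probability Theory and Related Fields*, 120:236–254.

[Deligiannidis et al., 2024] Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[Fu et al., 2026] Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

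[Fuk and Nagaev, 1971] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and its Applications*, 16:643–660.

[Kuzborskij and Szepesvári, 2019] Kuzborskij, I. and Szepesvári, C. (2019). Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.

[Ling, 2026] Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

[Łuczak et al., 2017] Łuczak, T., Mieczkowska, K., and Šileikis, M. (2017). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. *Statistics & Probability Letters*, 129:12–16.

[Mollenhauer and Fiedler, 2025] Mollenhauer, M. and Fiedler, C. (2025). Fuk–Nagaev inequality in smooth Banach spaces: optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012.

[Nagaev, 1979] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability*, 7:745–789.

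[Pournaderi and Xiang, 2024] Pournaderi, M. and Xiang, Y. (2024). Training-conditional coverage bounds under covariate shift. arXiv:2405.16594.

[Rio, 2017] Rio, E. (2017). About the constants in the Fuk–Nagaev inequalities. *Electronic Communications in Probability*, 22:1–12.

[Samuels, 1966] Samuels, S. M. (1966). On a Chebyshev-type inequality for sums of independent random variables. *Annals of Mathematical Statistics*, 37:248–259.

[Strack and Westermann, 2026] Strack, P. and Westermann, J. M. (2026). Sharp tail bounds beyond twice the mean. arXiv:2608.06317.

## A Proofs of main theoretical results

### A.1 General identities and a splitting lemma

As in [Allouche et al., 2024, Section A.1], multiplying by $\sum_iW_i$ turns the events of Table 1 into events about the scores. The first becomes $\{\sum_iZ_i>0\}$, and the other three become $\{\sum_iZ_i\ge0\}$.

Write $\psi(u)=\langle u\rangle^\kappa$. If $p_\kappa=0$, strict convexity of $\psi$ forces $Z=-\Delta$, and then $\mathscr P_n=0$. We exclude this case. For $0<p<1/n$, set

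$$\lambda=np,\qquad\lambda'=\frac{\lambda}{1-p},\qquad a=\frac\Delta{1-\lambda},\qquad Y=\frac{Z+a}{na}.$$

This affine map sends $Z_p$ to $B_p$. We have $\mathbb E[Y]=p$ and $\mathscr P_n\le\mathbb P(\sum_iY_i\ge1)$.

For $p=p_\kappa$, the moment assumption says that $\mathbb E[\psi(Y-d)]\le\mathbb E[\psi(B_p-d)]$ with $d=1/n$. In the setting of Remark 2.4, take $Z=X-t/n$ and $\beta=1/2$; the same inequality then holds with $d=p$. Only $0\le d\le1/n$ is used below. Subtracting a tangent line gives

$$\mathbb E[Y]=p,\qquad\mathbb E[\varphi(Y)]\le p\,\varphi(1), \tag{A.1}$$

where $\varphi(u)=\psi(u-d)-\psi(-d)-\psi'(-d)u$. For $p=p_{\rm var}$ we have $\operatorname{Var}[Y]\le p(1-p)$, so (A.1) holds with $u^2$ in place of $\varphi(u)$.

Let $H(u)=u^2$ for $|u|\le1$, and $H(u)=2|u|-1$ otherwise.

**Lemma A.1.** *Let $\theta_-=\bar\beta^{-\kappa}$ and $\theta_+=(1-\bar\beta)^{-\kappa}$.*

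*(a) If $\kappa>2$, then $\varphi(u)\ge2^{2-\kappa}\theta_-|u|^\kappa$ and $\varphi'(1)\le\kappa\theta_+$. Moreover $\varphi'(1)/\varphi(1)\to\kappa$ as $n\to\infty$.*

*(b) If $1<\kappa\le2$, a positive multiple of $\varphi$ satisfies, with $A$ as in Theorem 2.2,*

$$\varphi\ge H,\qquad\varphi(1)-\varphi(u)\le A(1-u^2)\quad\text{for }0\le u\le1. \tag{A.2}$$

*Proof.* We have $\varphi'(u)=\int_0^u\psi''(t-d)\,\mathrm dt$. Also, $\psi''(t)$ lies between $\theta_-$ and $\theta_+$ times $\kappa(\kappa-1)|t|^{\kappa-2}$. The integral of $(\kappa-1)|t|^{\kappa-2}$ over the centered interval of length $|u|$ is $2^{2-\kappa}|u|^{\kappa-1}$. Among intervals of that length, this is the minimum if $\kappa>2$ and the maximum if $\kappa\le2$.

For (a), integrating once more gives the lower bound on $\varphi$. Next, $\varphi'(1)\le\kappa\theta_+((1-d)^{\kappa-1}+d^{\kappa-1})\le\kappa\theta_+$. The limit follows from $d\to0$.

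For (b), on $[-1,1]$ we have $\varphi''\ge2\gamma$, where $2\gamma=\kappa(\kappa-1)\theta_-(3/2)^{\kappa-2}$. By convexity, $\varphi\ge\gamma H$. On $[0,1]$,

$$\varphi(1)-\varphi(u)\le2^{2-\kappa}\theta_+(1-u^\kappa)\le\gamma A(1-u^2).$$

Divide by $\gamma$. □

We now split the law of $Y$ at its upper $p$-quantile. Write $Y=Q(\mathcal U)$ in law, with $Q$ nonincreasing and $\mathcal U$ uniform on $(0,1)$. Let $T$ have the law of $Y$ given $\mathcal U\le p$. Let $U,U_1,\dots,U_n$ have the law of $Y$ given $\mathcal U>p$. Take all these variables independent. With $c=Q(p)$, we have $U\le c\le T$. Define

$$s=1-\mathbb E[T],\qquad\mu=n\mathbb E[U],\qquad R=U_1+\dots+U_{n-1},$$

$$G=\mathbb P(R+U_n\ge1),\qquad L=\mathbb P(T+R<1).$$

Compared with $B_p$, the variable $Y$ gains $G$ when no observation is in the upper part. It loses $L$ when exactly one is.

**Lemma A.2.** *Assume (A.1) for a convex $\varphi\ge0$ that vanishes exactly at $0$. Then*

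$$0\le c\le1,\qquad0\le s\le1-c,\qquad\mu=\lambda's\le\lambda,\qquad0\le\mathbb E[R]\le\lambda s, \tag{A.3}$$

$$n\mathbb E[\varphi(U)]\le\lambda'\big(\varphi(1)-\mathbb E[\varphi(T)]\big)\le\lambda'\big(\varphi(1)-\varphi(1-s)\big), \tag{A.4}$$

$$\mathbb P\Big(\sum_{i=1}^nY_i\ge1\Big)\le1-(1-p)^n+(G-\lambda'L)_+. \tag{A.5}$$

*Proof.* Inequality (A.4) follows from $p\mathbb E[\varphi(T)]+(1-p)\mathbb E[\varphi(U)]\le p\varphi(1)$ and Jensen's inequality. It implies $\varphi(\mathbb E[T])\le\varphi(1)$, so $s\ge0$.

The mean constraint gives $(1-p)\mathbb E[U]=ps$. Hence $0\le\mathbb E[U]\le c\le\mathbb E[T]\le1$. The rest of (A.3) follows from $\mathbb E[U]\le\mathbb E[Y]=p$ and $(n-1)/(1-p)\le n$.

Finally, condition on the number $N$ of observations in the upper part. The probability in (A.5) is at most

$$(1-p)^nG+np(1-p)^{n-1}(1-L)+\mathbb P(N\ge2)=1-(1-p)^n+(1-p)^n(G-\lambda'L).\qquad\square$$

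If $s=0$, then (A.4) gives $U=0$, so $G=0$. We may thus assume $s>0$ from now on.

**Lemma A.3.** *In the setting of Lemma A.2, assume (A.2) and $\lambda'\le1/(19A^2)$. Then $G\le\lambda'L$.*

*Proof.* Note that $A\ge1$. Put $\rho=A\lambda'$ and $\ell=1-c$. Then $\rho\le A\rho\le1/19$ and $\rho^2\le\lambda'/19$.

Let $U'=U\vee(-1)$, $w=n\mathbb E[U'^2]$ and $\mu'=n\mathbb E[U']$. Replacing $U$ by $U'$ can only increase $G$ and decrease $L$. Since $H(U)=U'^2+2(U'-U)$, inequality (A.4) gives $w+2(\mu'-\mu)\le\rho s(2-s)$. Therefore

$$w\le\rho s(2-s),\qquad0\le\mu'\le\rho\min(2s,3/2).$$

*Lower bound on $L$.* Let $\Theta=(1-T-\mu')_+$. Then $\Theta\le\ell$ and $\mathbb E[\Theta]\ge17s/19$. Apply Cantelli's inequality conditionally on $T$, and then Jensen's inequality:

$$L\ge\mathbb E\Big[\frac{\Theta^2}{\Theta^2+2\rho s}\Big]\ge\mathbb E\Big[\frac{\Theta^2}{\ell\Theta+2\rho s}\Big]\ge\frac{\mathbb E[\Theta]^2}{\ell\,\mathbb E[\Theta]+2\rho s}.$$

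As $19/17\le9/8$ and $2(19/17)^2\le5/2$, this yields

$$s\le\Big(\frac98\ell+\frac52\rho\Big)L. \tag{A.6}$$

*Upper bound on $G$.* We use a truncated square as test function, as in [Bentkus, 2004]. Let $b\ge c$ with $0<b<1-\mu'$, and let $f(t)=(t-b)_+^2$. For $u\le b$,

$$f(t+u)-f(t)-f'(t)u\le t^2u^2/b^2.$$

For $t\ge b$, this holds because $f''\le2$. For $t<b$, the left side vanishes unless $t,u>0$. In that case $t+u-b\le tu/b$, because $(b-t)(b-u)\ge0$.

Apply this inequality to the successive partial sums of the centered variables $U'_i-\mathbb E[U']\le b$. It gives $\mathbb E[f(\sum_iU_i'-\mu')]\le w^2/(2b^2)$. By Markov's inequality,

$$G\le\frac{w^2}{2b^2(1-\mu'-b)^2}. \tag{A.7}$$

We conclude in three cases, using (A.6) and $s\le\ell$.

- If $\ell\le0.3/A$, then
$$G\le\mathbb E\Big[\Big(\sum_iU_i'\Big)^2\Big]\le w+\mu'^2\le2\rho s(1+2\rho s)\le2\Big(\frac{2.7}8+\frac5{38}\Big)\Big(1+\frac{0.6}{19}\Big)\lambda'L\le0.97\,\lambda'L.$$

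- If $0.3/A<\ell\le1/2$, take $b=c\ge1/2$ in (A.7). Here $w^2\le4\rho^2s\ell$, $\ell-\mu'\ge17\ell/19$ and $\rho/\ell\le1/5.7$. Thus
$$G\le\frac{10\rho^2s}{\ell}\le\frac{10}{19}\Big(\frac98+\frac{2.5}{5.7}\Big)\lambda'L\le0.83\,\lambda'L.$$

- If $\ell>1/2$, take $b=1/2$. Here $1/2-\mu'\ge8/19$. Also $s(2-s)^2\le32/27$, so $w^2\le\frac{32}{27}\rho^2s$. Thus
$$G\le13.4\,\rho^2s\le\frac{13.4}{19}\Big(\frac98+\frac5{38}\Big)\lambda'L\le0.89\,\lambda'L.\qquad\square$$

### A.2 Proof of Theorem 2.1

Take $p=p^\star$. Then $J\le\lambda\le\lambda'\le V_n(p)\le z^{-2}$.

If $p=p_{\rm var}$, apply Lemmas A.2 and A.3 with $\varphi(u)=u^2$ and $A=1$. They give $\mathscr P_n\le J$ as soon as $z^2\ge19$. So assume $p=p_\kappa$.

Suppose that no threshold $z_0$ works for (2.2). Then there is a sequence of counterexamples with $z\to\infty$, where $\kappa,\beta,\varepsilon$ are fixed and $n$ and the law may vary. We will show that, along a subsequence,

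$$G-\lambda'L\le\Big((1+o(1))\bar\Phi(z)-\lambda\omega(z)\Big)_+. \tag{A.8}$$

By (A.5) and $J\le\lambda$, this is a contradiction. All asymptotic notation refers to this sequence. Implied constants depend only on $\kappa$, $\beta$ and an auxiliary fixed number $\eta\in(0,1)$.

**Preliminaries.** Put

$$\xi_i=U_i-\mathbb E[U],\qquad S_k=\sum_{i\le k}\xi_i,\qquad\sigma^2=n\mathbb E[\xi_1^2],\qquad D=n\mathbb E|\xi_1|^\kappa.$$

A counterexample has $G>0$. Since $\mu<1$, this forces $\sigma>0$. Let $\zeta=(1-\mu)/\sigma$. From $(1-p)\sigma^2\le n\operatorname{Var}[Y]\le(1-\lambda)^2/z^2$ and $\mu\le\lambda$, we get

$$\zeta\ge z\sqrt{1-p},\qquad\sigma\to0,\qquad\zeta\sigma\to1. \tag{A.9}$$

Lemma A.1(a), inequality (A.4) and the bound $\varphi(1)-\varphi(1-s)\le\varphi'(1)s$ give

$$D=O(\lambda s). \tag{A.10}$$

We use three classical inequalities for centered i.i.d. variables. For $k\le n$ and $t,b>0$,

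$$\mathbb P(|S_k|\ge t)\le C_\kappa Dt^{-\kappa}+2e^{-t^2/(C_\kappa\sigma^2)}, \tag{FN}$$

$$\mathbb P\big(S_n\ge t,\ \max_i\xi_i\le b\big)\le\Big(\frac{e\sigma^2}{tb}\Big)^{t/b}, \tag{B}$$

$$\sup_u\big|\mathbb P(S_k\le u\sigma_k)-\Phi(u)\big|\le4.1\,k\,\mathbb E\Big[\frac{\xi_1^2}{\sigma_k^2}\wedge\frac{|\xi_1|^3}{\sigma_k^3}\Big],\qquad\sigma_k^2=\operatorname{Var}[S_k]. \tag{BE}$$

The first is from [Fuk and Nagaev, 1971]. The second is the inequality of [Bennett, 1962] applied to $\xi_i\wedge b$. The third is the Berry–Esseen bound in the form of [Chen and Shao, 2001].

Set $\tau=\sigma^5$ and $K=5\kappa+1$. After extracting a subsequence, $c$ converges and one of the following holds throughout:

$$\text{Case I: }D>\sigma^K,\qquad\qquad\text{Case II: }D\le\sigma^K.$$

In Case II we have $D\tau^{-\kappa}\le\sigma$, hence

$$n\mathbb E\big[|\xi_1|^k\mathbb 1_{\{|\xi_1|>\tau\}}\big]\le\sigma\tau^k,\qquad k=1,2. \tag{A.11}$$

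Thus $\sigma^2\le(n+\sigma)\tau^2$, so $n\to\infty$ and $\sigma_{n-1}\sim\sigma$. By (A.11), the error in (BE) for $S_{n-1}$ is then $O(\sigma^4)$.

**Step 1: the loss controls $D$.** Since $T\ge c$,

$$(1-T-R)_+\le(1-c+\eta)\mathbb 1_{\{T+R<1\}}+(-R-\eta)_+.$$

Let $I=\mathbb E[(1-T-R)_+]$. Using $R\ge S_{n-1}$ and integrating (FN) over $t\ge\eta$, we obtain

$$I\le(1-c+\eta)L+O(D+\sigma^K).$$

By (A.3) and Jensen's inequality, $I\ge(1-\lambda)s$ and $I\ge\mathbb E[(-S_{n-1})_+]$.

In Case I, the remainder is $O(D)=o(s)$ by (A.10). In Case II, it is $o(\sigma)$, while $I\ge\sigma\,\mathbb P(S_{n-1}\le-\sigma)\sim\sigma\bar\Phi(1)$. In both cases the remainder is $o(I)$, and so

$$(1-o(1))\,s\le(1-c+\eta)L.$$

In particular $s=O(L)$. If $c\to1$, then $s=o(L)$, because $\eta$ is arbitrary. Otherwise $\mathbb P(R\ge1-c)\to0$, because $R\to0$ in probability. With (A.10), this proves

$$s=O(L),\qquad D=O(\lambda L),\qquad D\,\mathbb P(R\ge1-c)=o(\lambda L). \tag{A.12}$$

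**Step 2: conclusion in Case I.** If $\sum_iU_i\ge1$, then any $n-1$ of the terms add up to at least $1-c$. Take $b=1/(K+1)$. A union bound and (B) give

$$G\le\mathbb P\big(S_n\ge\tfrac12,\ \max_i\xi_i\le b\big)+n\mathbb P(\xi_1>b)\,\mathbb P(R\ge1-c)\le O(\sigma^{K+1})+b^{-\kappa}D\,\mathbb P(R\ge1-c).$$

Since $\sigma^{K+1}=o(D)$, this is $o(\lambda L)$ by (A.12). Hence (A.8) holds. From now on we are in Case II.

**Step 3: upper bound on the gain.** Let $G_0=\mathbb P(S_n\ge1-\mu,\ \max_i\xi_i\le\tau)$. When some $\xi_i$ exceeds $\tau$, distinguish $U_i\le1/2$ from $U_i>1/2$. This gives

$$G\le G_0+n\mathbb P(\xi_1>\tau)\,\mathbb P(R\ge\tfrac12)+n\mathbb P(U>\tfrac12)\,\mathbb P(R\ge1-c).$$

By (FN), $\mathbb P(R\ge1/2)=O(\sigma^K)$. The second term is therefore $O(D\tau^{-\kappa}\sigma^K)=O(D\sigma)$. The third is $O(D)\,\mathbb P(R\ge1-c)$. Both are $o(\lambda L)$ by (A.12).

We bound $G_0$ by Cramér's change of measure. Let $\xi_i'=\xi_i\mathbb 1_{\{|\xi_i|\le\tau\}}$ and $S'=\sum_{i\le n}\xi_i'$, so that $G_0\le\mathbb P(S'\ge1-\mu)$. By (A.11), $|\mathbb E[S']|\le\sigma^6$ and $\operatorname{Var}[S']\sim\sigma^2$.

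Put $h=\zeta/\sigma\le\sigma^{-2}$, so $h\tau\le\sigma^3$. The inequality $e^u\le1+u+u^2/2+|u|^3$, valid for $|u|\le1$, gives

$$\log\mathbb E[e^{hS'}]\le h\sigma^6+\frac{h^2\sigma^2}2+h^3\tau\sigma^2=\frac{\zeta^2}2+o(1).$$

Let $\mathbb E_h$ denote expectation under the density $e^{hS'}/\mathbb E[e^{hS'}]$. Since $h(1-\mu)=\zeta^2$,

$$G_0\le e^{-\zeta^2/2+o(1)}\,\mathbb E_h\big[\chi(S'-1+\mu)\big],\qquad\chi(u)=e^{-hu}\mathbb 1_{\{u\ge0\}}.$$

Under the new measure the $\xi_i'$ remain i.i.d. Each has a density between $e^{-2h\tau}$ and $e^{2h\tau}$ with respect to its original law. Hence the variance of $S'$ is still equivalent to $\sigma^2$. By (BE), the distribution function of $S'$ is within $O(\tau/\sigma)$ of a Gaussian one with the same mean and variance.

The function $\chi$ has integral $1/h$ and total variation $2$. Bounding the Gaussian density by its maximum, we get

$$\mathbb E_h\big[\chi(S'-1+\mu)\big]\le\frac{1+o(1)}{h\sigma\sqrt{2\pi}}+O(\sigma^4)=\frac{1+o(1)}{\zeta\sqrt{2\pi}}.$$

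Altogether,

$$G\le(1+o(1))\,\omega(\zeta)g(\zeta)+o(\lambda L). \tag{A.13}$$

**Step 4: lower bound on the loss.** We claim that

$$L\ge(1-o(1))\,\omega(\zeta). \tag{A.14}$$

The idea is that a small loss requires $T$ to exceed $1$ by a margin that absorbs the Gaussian noise. The moment constraint then forces $T$ to be small on another event.

Since $\omega(\zeta)\sim\kappa\sigma\sqrt{2\log(1/\sigma)}$, it suffices to treat the indices where $L\le\omega(\zeta)=\sigma^{1+o(1)}$.

Let $T'=T+\mathbb E[R]$. By (A.3) and (A.12), $0\le T'-T\le\lambda s=o(L)$. By independence, for every real $t$,

$$L\ge\mathbb P(T'\le1+t)\,\mathbb P(S_{n-1}<-t). \tag{A.15}$$

Taking $t=-\eta/2$ and then $t=0$ gives, eventually,

$$\mathbb P(T\le1-\eta)\le(1+o(1))L,\qquad\mathbb P(T'\le1)\le3L. \tag{A.16}$$

Next take $t=t_\eta:=(1-\eta)\sigma\sqrt{2\log(1/\sigma)}$. By (BE), $\mathbb P(S_{n-1}<-t_\eta)=\sigma^{(1-\eta)^2+o(1)}$. So (A.15) forces $\mathbb P(T'\le1+t_\eta)\to0$, and

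$$\mathbb E[(T-1)_+]\ge(1-o(1))\,t_\eta-o(L). \tag{A.17}$$

On the other hand,

$$\varphi(T)-\varphi(1)\ge\varphi'(1)(T-1)_+-\varphi(1)\mathbb 1_{\{T\le1-\eta\}}-\varphi'(1)\big(\eta\mathbb 1_{\{T'\le1\}}+\lambda s\big).$$

For $T\le1-\eta$, this follows from $\varphi\ge0$. For $T>1-\eta$, it follows from the tangent inequality at $1$, since $1-T<\eta$, and since $T'>1$ implies $1-T<\lambda s$.

Take expectations. By (A.4), $\mathbb E[\varphi(T)]\le\varphi(1)$. Since $n\to\infty$, Lemma A.1(a) gives $\varphi(1)/\varphi'(1)\to1/\kappa$. With (A.16), we obtain

$$\mathbb E[(T-1)_+]\le\Big(\frac1\kappa+3\eta+o(1)\Big)L.$$

Comparison with (A.17) gives $\liminf L/\omega(\zeta)\ge(1-\eta)/(1+3\kappa\eta)$. Letting $\eta\to0$ proves (A.14).

**Step 5: conclusion in Case II.** From (A.13), (A.14) and $\lambda'\ge\lambda$,

$$G-\lambda'L\le\omega(\zeta)\Big((1+o(1))g(\zeta)-(1-o(1))\lambda\Big).$$

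Both $\omega$ and $g$ are eventually decreasing. By (A.9), $\omega(\zeta)\le(1+o(1))\omega(z)$. Also

$$g(\zeta)\le(1+o(1))g(z)+o(\lambda).$$

Indeed, if $z^2\le p^{-1/2}$, then $pz^2\to0$ and $g(z\sqrt{1-p})\sim g(z)$. Otherwise $g(\zeta)\le e^{-(1-p)/(2\sqrt p)}=o(p)$. Consequently,

$$G-\lambda'L\le\Big((1+o(1))\bar\Phi(z)-(1-o(1))\lambda\omega(z)\Big)_+.$$

When $\lambda\omega(z)>2\bar\Phi(z)$, the right side eventually vanishes. At the other indices, $o(\lambda\omega(z))=o(\bar\Phi(z))$. This proves (A.8), and hence (2.2).

For (2.3), enlarge $z_0$ so that $\omega(z)\le1$. Since $\bar\Phi\le\omega g$, the second term in (2.2) is at most a convex combination of $J$ and $(1+\varepsilon)g(z)$. □

### A.3 Proof of Theorem 2.2

Take $p=p_\kappa$. Bernoulli's inequality gives $1+\lambda'\le(1-p)^{-n}=(1-J_\kappa)^{-1}$. Since $A\ge1$,

$$\lambda'\le\frac1{20A^2-1}\le\frac1{19A^2}.$$

Condition (A.1) is unchanged when $\varphi$ is multiplied by a positive constant. Lemmas A.1(b) and A.3 therefore give $G\le\lambda'L$, and (A.5) concludes. □

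### A.4 Proof of Theorem 2.3

**Realization of a score.** Let $Z$ be bounded, with $\mathbb P(Z=0)=0$ and $\mathbb E[Z]=-\Delta<0$. We show that it is the score of some pair $(P,W)$. Upper signs refer to upper deviations.

For means, take $W=2\sqrt n\Delta/x$ and $P=y\pm2Z/W$, with $y$ large enough that $P>0$.

For quantiles, take $W=\langle Z\rangle$ and $P=y\pm\theta\operatorname{sign}(Z)\,\mathcal U$, where $\mathcal U$ is uniform on $(0,1)$ and independent of $Z$. Then $F_{\mathtt W}$ has a density and $F_{\mathtt W}(y)-\alpha=\pm\Delta/\mathbb E[W]$. So $\pm(y-q_{\mathtt W}(\alpha))$ is positive, proportional to $\theta$, and independent of $y$. Choose $\theta>0$ to make it equal to $x/\sqrt n$, and then choose $y>\theta$.

It remains to construct scores for which $\mathbb P(\sum_iZ_i>0)$ is large.

**Proof of (i).** If $p^\star=0$, take $Z=-\Delta$. Otherwise, let $0<p<p^\star$ and $Z=Z_p+\eta(Z_p+\Delta)$. This variable has mean $-\Delta$, and it satisfies both moment constraints for small $\eta>0$. A sum of $n$ copies is positive as soon as one Bernoulli variable equals $1$. Thus $\mathscr P_n\ge1-(1-p)^n$. Let $p\uparrow p^\star$, or $p\uparrow p_\kappa$ when there is no variance constraint.

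**Proof of (ii).** Set

$$\lambda=-\log(1-j),\qquad b=1+\frac{\sqrt{2\log z}}z,\qquad\nu=\frac{\lambda}{b^\kappa(1-\lambda)^\kappa},\qquad\varsigma^2=z^{-2}-\nu b^2.$$

For large $z$, we have $\varsigma^2>0$. With an independent symmetric sign $\mathcal R$, let

$$Z=-\frac1n+\frac{\varsigma\,\mathcal R}{\sqrt n}+b\Big(B_{\nu/n}-\frac\nu n\Big).$$

This variable is bounded, and it does not vanish when $n$ is large. Here $\Delta=1/n$. Take $m=\mathbb E[\langle Z\rangle^\kappa]$ and $v=1/(nz^2)\ge\operatorname{Var}[Z]$, so that $\Delta\sqrt{n/v}=z$.

Let $n\to\infty$ with $z$ fixed. Because $\kappa>2$,

$$nm\to\nu(b/\beta)^\kappa=\frac{\lambda}{\beta^\kappa(1-\lambda)^\kappa}.$$

For each $l\in(0,1)$, we also have $n\Delta^\kappa M_n(l/n)\to l\beta^{-\kappa}(1-l)^{-\kappa}$. This limit is strictly increasing in $l$, so $np_\kappa\to\lambda$. For large $z$ we have $\lambda/(1-\lambda)^2<z^{-2}$. Hence $p^\star=p_\kappa$ for large $n$, and $J\to j$.

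The sum $\sum_iZ_i$ converges in law to $-1+\varsigma\mathcal N+b(\Pi-\nu)$. Here $\mathcal N$ is standard Gaussian and $\Pi$ is an independent Poisson variable of mean $\nu$. Keeping only $\Pi=0$ and $\Pi=1$ gives

$$\liminf_{n\to\infty}\mathscr P_n\ge e^{-\nu}\Big[\bar\Phi\Big(\frac{1+b\nu}\varsigma\Big)+\nu\,\Phi\Big(\frac{b-1-b\nu}\varsigma\Big)\Big].$$

Now let $z\to\infty$. The following estimates are uniform in $j\le2g(z)$, since $\nu=O(e^{-z^2/2})$.

- The first argument is $z+o(1/z)$, so the first term is $(1+o(1))\bar\Phi(z)$.
- The second argument is $\sqrt{2\log z}+o(1/z)$, so $\Phi$ takes the value $1-o(\omega(z))$ there.
- We have $\nu e^{-\nu}=j\big(1-(1+o(1))\omega(z)\big)$.

Since $j\omega(z)=O(\bar\Phi(z))$, the lower bound equals $(1-\omega(z))j+(1+o(1))\bar\Phi(z)$. □

### A.5 Proof of Corollary 2.5

Take $y=q_{\mathtt W}(\alpha+r)$, $m=\mathbb E[W^\kappa]$ and $v=\bar\beta^2\mathbb E[W^2]$. Then $\Delta\ge r\,\mathbb E[W]$.

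For $\delta\le1/2$, the number $1-(1-\delta)^{1/n}$ is less than $1/n$. The first term in $r$ gives $p_\kappa\le1-(1-\delta)^{1/n}$, so $J\le\delta$. The second gives $z\ge\sqrt{2\log(1/\delta)}$.

Choose $\delta_0\le1/2$ so that this forces $z\ge z_0(\kappa,\alpha,1)\vee2$. Then $2g(z)\le e^{-z^2/2}\le\delta$, and (2.3) with $\varepsilon=1$ gives the claim. □
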